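# The Price of Merit in Fair Division with Social Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible goods when each agent has an additive valuation and an additive social impact function. Flammini, Greco and Varricchio showed that the standard fairness notions can cost society a factor linear in the number $n$ of agents. They also considered, and set aside, a rule based on merit: an agent may envy only those who end up contributing more than she does. We ask how much social impact the best allocation obeying this rule retains.

When all impacts are strictly positive, the price of the rule lies between $\sqrt{n/2}$ and $\sqrt{32n}$. The lower bound holds for identical valuations. The upper bound needs no "up to one good" relaxation and is attained in expected polynomial time. Still for positive impacts, ignoring one good lowers the price to at most $6$ for identical valuations, but saves at most a factor $O(\sqrt{\log n})$ in general. If impacts can be zero, the price is exactly $n$, and any fixed tie-breaking order brings it back to $\Theta(\sqrt n)$.

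## 1 Introduction

The way resources are divided often matters to people other than the recipients. Flammini, Greco and Varricchio [9] model this by giving each agent $i$ a valuation $v_i$ and a *social impact* function $s_i$. Society wants an allocation $(A_1,\dots,A_n)$ with large total impact $\sum_i s_i(A_i)$, while the agents want a fair one. Even a mild requirement, such as envy-freeness up to one good (EF1), can reduce the total impact by a factor of $n$.

To escape this loss, they describe two ways in which agent $i$ might excuse her envy of agent $j$. The first is that $j$ contributes more than $i$ *does*: $s_i(A_i)<s_j(A_j)$. The second is that $j$ contributes more than $i$ *would* with the same bundle: $s_i(A_j)<s_j(A_j)$. They prove that the second notion, relaxed up to one good, is compatible with maximum impact. They drop the first because it admits very inefficient allocations.

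That objection concerns the worst fair allocation, whereas the price of fairness concerns the best one. The first notion, which we call *merit envy-freeness* (mEF), also has two advantages. It refers only to realized contributions, so nobody has to agree on what an agent would have done with goods she never received. Moreover, it can be satisfied exactly whenever some impact is nonzero. We therefore ask:

> How much social impact is lost if agents may envy only those who contribute more than they do?

The difficulty is that the ranking of the agents depends on the allocation. A good given to compensate an envious agent also raises her contribution, and this may entitle her to further compensation.

**Our Contribution.** Table 1 collects the bounds for strictly positive impacts. Here mEF$k$ denotes mEF up to $k$ goods.

| Valuations | Price of mEF | Price of mEF1 | Price of EF1 [9] |
|---|---|---|---|
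| identical | $\Theta(\sqrt n)$ (Thms. 1, 4) | at most $6$ (Thm. 3) | $n$ |
| ordered, or general additive | $\Theta(\sqrt n)$ (Thms. 1, 4) | $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n)$ (Thms. 2, 4) | at least $n$ |

*Table 1: Prices of fairness for strictly positive additive impacts.*

Our main result determines the price of mEF within a factor of $8$. The upper bound comes from a covering theorem: for every allocation, there are at most $\sqrt{32n}$ mEF allocations such that each agent keeps her entire bundle in one of them. To prove it, we run round-robin among a random sample of agents and then deliver the picks *in reverse order*. The resulting nested bundles can accommodate whatever ranking the impacts produce.

These allocations leave most agents with nothing, but this can be avoided if one good is ignored. For positive impacts and every fixed $\varepsilon>0$, an $O(\sqrt n)$-approximation is compatible with mEF1 together with a $1-\varepsilon$ fraction of every agent's proportional share, up to one good (Theorem 5). For the full share the price is $n$ [9].

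Finally, we show that zero impacts raise the price of mEF and mEF1 to exactly $n$, and that this increase is caused by ties (Theorems 6 and 7).

**Related Work.** The closest work is [9], which contains the model and the definition of our notion. Bu et al. [4] earlier studied an allocator whose preferences differ from the agents' valuations. Deligkas et al. [8] study the complexity of finding fair allocations of maximum impact, under the second notion above and several relaxations of awareness. To our knowledge, the price of the first notion has not been studied.

Envy constraints along an exogenous hierarchy appear in [3, 5]. In particular, Bredereck et al. [3] observe that an acyclic system of constraints is satisfied by giving everything to an agent at its top. We use this idea to complete partial allocations.

When $s_i=v_i$ and valuations are normalized, the price of EF1 is also $\Theta(\sqrt n)$ [1, 2]. We assume no normalization and no relation between $s_i$ and $v_i$.

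Our proofs use the usual comparison of consecutive rounds of round-robin [6] and a standard monotonicity property of picking sequences (cf. [7]). The averaging step is in the spirit of the sampling lemma of Gärtner and Welzl [10].

## 2 Preliminaries

Let $[t]=\{1,\dots,t\}$. There is a set $\mathcal N=[n]$ of $n\ge2$ agents and a finite nonempty set $\mathcal G$ of goods. Each agent $i$ has an additive valuation $v_i:2^{\mathcal G}\to\mathbb R_{\ge0}$. Valuations are *identical* if they all equal one function $v$. They are *ordered* if some ordering of the goods is nonincreasing for every $v_i$.

A *partial allocation* $\mathcal A=(A_1,\dots,A_n)$ consists of disjoint bundles. It is an *allocation* if the bundles cover $\mathcal G$. Agent $i$ is *EF$k$ towards* $j$ if $v_i(A_i)\ge v_i(A_j\setminus Z)$ for some set $Z$ of at most $k$ goods, and $\mathcal A$ is EF$k$ if this holds for all pairs. We call $\mathcal A$ *$\beta$-PROP1* if every agent $i$ has $v_i(A_i\cup Z)\ge\beta\, v_i(\mathcal G)/n$ for some set $Z$ of at most one good.

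In *round-robin*, the agents take turns in a fixed cyclic order, each picking a favorite remaining good. We use the following standard fact (see [6, 9]).

**Fact 1.** For additive valuations, round-robin returns an allocation that is EF1 and 1-PROP1.

**Social Impact.** Each agent also has an additive impact function $s_i:2^{\mathcal G}\to\mathbb R_{\ge0}$. Impacts are *positive* if $s_i(g)>0$ for all $i$ and $g$. Let $\mathsf{SW}(\mathcal A)=\sum_i s_i(A_i)$. An allocation $\mathsf{OPT}$ maximizing $\mathsf{SW}$ gives each good to an agent with the highest impact for it. We write $\mathsf{opt}=\mathsf{SW}(\mathsf{OPT})$ and assume $\mathsf{opt}>0$.

An allocation $\mathcal A$ is a *$\rho$-approximation* if $\rho\cdot\mathsf{SW}(\mathcal A)\ge\mathsf{opt}$. The *price* of a fairness notion is the supremum, over instances with $n$ agents, of $\mathsf{opt}$ divided by the largest welfare of a fair allocation.

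**Definition 1.** For $k\ge0$, a partial allocation is *merit envy-free up to $k$ goods* (mEF$k$) if, for all agents $i\ne j$,
$$i\text{ is EF}k\text{ towards }j\qquad\text{or}\qquad s_i(A_i)<s_j(A_j).$$
We write mEF for mEF0.

**Observation 1.** Suppose impacts are positive. A partial mEF$k$ allocation remains mEF$k$ if all unallocated goods are given to an agent $i^*$ maximizing $s_i(A_i)$.

*Proof.* Agent $i^*$ was EF$k$ towards everyone, and she remains so. If any good is added, her impact becomes strictly the largest, so envy towards her is permitted. All other pairs are unaffected. ∎

## 3 Impossibility Results

We first show that small differences in impact can force the successful agents to hold bundles of pairwise different sizes.

**Theorem 1.** *The price of mEF is at least $\sqrt{n/2}$, even for identical valuations and positive impacts.*

*Proof.* There are $n$ goods $g_1,\dots,g_n$. For a small $\delta>0$, let
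$$v(g_c)=2^c,\qquad s_i(g_c)=\mathbf 1[i=c]+\delta\,(2^{n+1}-2^c).$$
Then $\mathsf{opt}\ge n$. Fix an mEF allocation and call $i$ a *holder* if $g_i\in A_i$. A holder has impact
$$s_i(A_i)=1+\delta\,\big(2^{n+1}|A_i|-v(A_i)\big).$$

Suppose two holders $i,j$ have bundles of the same size. Distinct bundles have distinct values, so we may assume $v(A_i)<v(A_j)$. Then $i$ envies $j$ and $s_i(A_i)>s_j(A_j)$, contradicting mEF.

Hence the number $r$ of holders satisfies $1+\dots+r\le n$, so $r$ is an integer smaller than $\sqrt{2n}$. For $\delta$ small enough in terms of $n$, we get $\mathsf{SW}(\mathcal A)\le r+\delta n2^{n+1}\le\sqrt{2n}$. ∎

In this instance the optimum is EF1. A different instance shows that almost the same loss persists when any fixed number of goods is ignored.

**Theorem 2.** *For every $k\ge1$, the price of mEF$k$ is at least $\frac1{22}\sqrt{n/\lceil\log_2 n\rceil}$, even for ordered valuations and positive impacts.*

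*Proof.* The goods form categories $G_1,\dots,G_n$ with $|G_c|=8kn\cdot2^c$. For $g\in G_c$ and $i\ne c$, let
$$v_c(g)=\frac1{2|G_c|},\qquad v_i(g)=\frac1{|G_c|},\qquad s_c(g)=\frac1{|G_c|},\qquad s_i(g)=\frac1{n|G_c|}.$$
The valuations are ordered because $|G_{c+1}|=2|G_c|$. Any $k$ goods are worth at most $1/(16n)$ to any agent, and $\mathsf{opt}=n$.

Fix an mEF$k$ allocation. Put $x_{jc}=|A_j\cap G_c|/|G_c|$, $a_j=\sum_c x_{jc}$ and $f_i=x_{ii}$. Then
$$\sum_j a_j=n,\qquad \mathsf{SW}(\mathcal A)\le1+\sum_i f_i,\qquad v_i(A_j)=a_j-\frac{x_{ji}}2.$$
Whenever $i\ne j$ and $s_i(A_i)\ge s_j(A_j)$, fairness gives
$$a_i\ \ge\ a_j+\frac{f_i-x_{ji}}2-\frac1{16n}.\tag{1}$$

Let $\Lambda=\lceil\log_2n\rceil$. Fix $\ell\in[\Lambda]$ and put $\varphi=2^{-\ell}$, so that $\varphi>1/(2n)$. Define
$$N_\ell=\{i:\varphi<f_i\le2\varphi\},\qquad \alpha_\ell=\sum_{i\in N_\ell}a_i.$$
Sort $N_\ell$ by nondecreasing impact $s_i(A_i)$. Cut it into $H\ge0$ consecutive groups of $2/\varphi$ agents, followed by a smaller remainder.

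Take an agent $i$ in group $h+1$, where $1\le h<H$. Since $\sum_jx_{ji}=1$, some agent $j$ in group $h$ has $x_{ji}\le\varphi/2$. By (1), $a_i\ge a_j+\varphi/8$. By induction, every agent in group $h$ has $a_i\ge(h-1)\varphi/8$, and so $\alpha_\ell\ge H(H-1)/8$. Thus $H\le1+\sqrt{8\alpha_\ell}$, and
$$\sum_{i\in N_\ell}f_i\le2\varphi\cdot(H+1)\frac2\varphi\le8+12\sqrt{\alpha_\ell}.$$

Agents outside all the sets $N_\ell$ have $f_i\le1/n$. Since $\sum_\ell\alpha_\ell\le n$, the Cauchy–Schwarz inequality yields
$$\mathsf{SW}(\mathcal A)\le2+8\Lambda+12\sqrt{n\Lambda}\le22\sqrt{n\Lambda}.\qquad∎$$

## 4 Approximating the optimum subject to merit

Impacts are positive throughout this section, so by Observation 1 it suffices to construct partial allocations. We begin with identical valuations and then treat arbitrary additive ones.

### 4.1 A 6-approximation subject to mEF1 for identical agents

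**Theorem 3.** *For identical valuations and positive impacts, an mEF1 allocation that is a $6$-approximation can be computed in polynomial time.*

*Proof.* Let $O_i=\mathsf{OPT}_i$ and $w_i=s_i(O_i)$, and call $w_i$ the weight of $i$. By optimality, $s_i(O_j)\le w_j$ for all $i,j$. An agent has *class* $\ell\in\mathbb Z$ if $2^\ell\le w_i<2^{\ell+1}$. Let $U$ consist of the agents in even classes or of those in odd classes, whichever has the larger total weight. This weight is at least $\mathsf{opt}/2$.

Start with empty bundles, and repeat the following steps while $U\ne\emptyset$.

1. Let $\ell$ be the highest class present in $U$, and let $C$ be the set of its members in $U$. List all of $U$ as $j_1,j_2,\dots$ by nonincreasing $v(O_j)$.
2. Take the largest $d\in\{0,\dots,|U|\}$ with $|C\setminus\{j_1,\dots,j_d\}|\ge d$. Call $j_1,\dots,j_d$ *donors* and the other members of $C$ *keepers*. Put $\tau=v(O_{j_{d+1}})$.
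3. Assign a distinct donor to each keeper other than $j_{d+1}$. Each keeper $i$ receives $O_i$. While her bundle is worth less than $\tau$, she adds a good from her donor's optimal bundle.
4. Remove the donors and keepers from $U$.

These steps are well defined. There is at least one keeper, so $j_{d+1}$ exists. By maximality of $d$, at most $d$ keepers differ from $j_{d+1}$. Each donor's bundle is worth at least $\tau$, and $j_{d+1}$ needs no addition if she is a keeper.

*Fairness.* Each keeper starts with value at most $\tau$. Her final bundle is therefore worth at least $\tau$, and at most $\tau$ after removing at most one good. The thresholds $\tau$ never increase. So a keeper is EF1 towards all keepers of the same or a later iteration.

A keeper of class $\ell$ has final impact in $[2^\ell,2^{\ell+2})$, and the class drops by at least two between iterations. Her impact is thus strictly below that of every earlier keeper. Agents who are never keepers have empty bundles, so they are not envied and have smaller impact than every keeper. Hence the partial allocation is mEF1.

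*Approximation.* In each iteration there are at least as many keepers as donors, and a donor weighs at most twice as much as any keeper. The keepers therefore carry at least a third of the initial weight of $U$, which is at least $\mathsf{opt}/6$. ∎

### 4.2 An $O(\sqrt n)$-approximation subject to mEF

We now prove the main result.

**Theorem 4.** *Suppose valuations are additive and impacts are positive. Given any allocation $(O_1,\dots,O_n)$, one can compute in expected polynomial time at most $\sqrt{32n}$ mEF allocations such that each agent $i$ receives a superset of $O_i$ in at least one of them. In particular, the price of mEF is at most $\sqrt{32n}$.*

The following structure lets us handle valuations and impacts separately.

**Definition 2.** A *ladder* on a set $R$ of $q$ agents consists of bundles $L_i^1\subsetneq\dots\subsetneq L_i^q$ for each $i\in R$, such that the sets $L_i^q$ are pairwise disjoint and
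$$v_i(L_i^{t+1})\ge v_i(L_j^t)\qquad\text{for all distinct }i,j\in R\text{ and all }t<q.$$

Since the bundles are nested, a ladder satisfies
$$v_i(L_i^t)\ge v_i(L_j^u)\qquad\text{whenever }t>u.\tag{2}$$
So if the agents are placed on distinct rungs in any order, nobody envies an agent below her. We can choose this order to agree with the resulting impacts. The next lemma also allows goods held beforehand, which we need in Section 4.3.

**Lemma 1.** *Consider a ladder on $R$ and bundles $(B_i)_{i\in R}$ disjoint from it. One can number $R$ as $i_1,\dots,i_q$ in polynomial time so that $s_{i_t}(B_{i_t}\cup L_{i_t}^t)$ is strictly increasing in $t$.*

*Proof.* Write $z_i(t)=s_i(B_i\cup L_i^t)$. Since impacts are positive, each $z_i$ is strictly increasing. For $t=1,\dots,q$, let $i_t$ minimize $z_i(t)$ among the agents not yet numbered. Then
$$z_{i_t}(t)\le z_{i_{t+1}}(t)<z_{i_{t+1}}(t+1).\qquad∎$$

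It remains to find a large ladder whose bottom rungs are the prescribed bundles. The set $X$ below is empty in the proof of Theorem 4 and is used only in Section 4.3.

**Proposition 1.** *Let $K$ and $X$ be disjoint sets of agents, and let $(O_j)_{j\in K}$ be disjoint nonempty bundles. Let $p\ge1$ be an integer with*
$$|K|>8\,(p+|X|-1)^2.$$
*In expected polynomial time one can find a set $S\subseteq K$ of $p$ agents and a ladder on $S\cup X$ that uses only goods of $\bigcup_{j\in K}O_j$, with $L_j^1=O_j$ for $j\in S$ and $L_j^1=\emptyset$ for $j\in X$.*

Put $T=p+|X|-1$. We treat each $O_j$, $j\in K$, as a single object, called a *package*. Every agent in $K\cup X$ fixes a strict ranking of the packages by nonincreasing value, with one exception: an agent $j\in K$ ranks her own package $O_j$ last.

For $R\subseteq K\cup X$ with $|R|\le2T+1$, let the agents of $R$ play $T$ rounds of round-robin on the packages, in order of index and according to these rankings. Let $P(R)$ be the set of picked packages. We have
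$$|P(R)|=T|R|\le8T^2<|K|.$$
Thus at least two packages are available at every turn, and nobody picks her own.

A new participant can start a chain of displacements that ends with someone else picking her package. The next lemma shows that this happens to few of the possible newcomers.

**Lemma 2.** *If $R\subseteq K\cup X$ and $|R|\le2T$, then at most $4T^2$ agents $j\in K\setminus R$ satisfy $O_j\in P(R\cup\{j\})$.*

*Proof.* Fix $j\in K\setminus R$. Run round-robin for $R$ and for $R\cup\{j\}$ side by side, with the first run idle during the turns of $j$. We claim that, after every turn, each package taken in the first run has also been taken in the second.

Indeed, suppose this holds before a turn in which $i\in R$ picks $Y$ in the first run. The packages available in the second run form a subset of those available in the first. So either $Y$ is already taken in the second run, or $i$ picks it there too. This proves the claim. It follows that $P(R\cup\{j\})\setminus P(R)$ has exactly $T$ elements.

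Now suppose $O_j\in P(R\cup\{j\})\setminus P(R)$. Some $i\in R$ picks $O_j$ in the second run, and every package she ranks higher also belongs to $P(R\cup\{j\})$. Hence $O_j$ is among her $T$ highest-ranked packages outside $P(R)$.

These lists of $T$ packages, one for each $i\in R$, do not depend on $j$. Together with $P(R)$, they contain at most $2T|R|\le4T^2$ packages. ∎

*Proof of Proposition 1.* Choose a uniformly random set $S'\subseteq K$ of $2p-1$ agents. This is possible because $2p-1\le2T+1\le|K|$. Also $|S'\cup X|\le2T+1$, so $P(S'\cup X)$ is defined. Call $j\in S'$ *safe* if $O_j\notin P(S'\cup X)$.

View the sample as a random sequence and condition on all its entries but one. The remaining entry is uniform among $|K|-2p+2$ agents. By Lemma 2, it is unsafe with probability at most $4T^2/(|K|-2p+2)$. Markov's inequality gives
$$\Pr[\text{at least }p\text{ agents of }S'\text{ are unsafe}]\le\frac{4T^2(2p-1)}{p\,(|K|-2p+2)}.\tag{3}$$
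Since $p(p-1)\le2(p-1)^2\le2T^2$, we have
$$p\,(|K|-2p+2)>8pT^2-2p(p-1)\ge4T^2(2p-1).$$
The right side of (3) is therefore less than $1$. It is a ratio of integers with denominator at most $n^2$, so it is at most $1-1/n^2$. After at most $n^2$ samples in expectation, we obtain one containing a set $S$ of $p$ safe agents.

For $i\in S\cup X$, let $Y_i^1,\dots,Y_i^T$ be her picks in that run, in chronological order. Define $L_i^1$ as in the statement, and add the picks from last to first:
$$L_i^{t+1}=L_i^t\cup Y_i^{T-t+1}\qquad(t=1,\dots,T).$$
There are $T+1=|S\cup X|$ rungs, and they are strictly nested. Bundles of different agents are disjoint because the packages of safe agents were not picked.

Fix distinct $i,j\in S\cup X$ and $t\le T$. If $i\in S$, then $O_i$ is not among the packages in $L_j^t$, by safety. So the exception in her ranking plays no role in the following comparisons.

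- For $h\ge2$, package $Y_j^h$ was available when $i$ picked $Y_i^{h-1}$. Hence $v_i(Y_j^h)\le v_i(Y_i^{h-1})$.
- The set $L_j^1$ is empty or is a package that nobody picked. Hence $v_i(L_j^1)\le v_i(Y_i^T)$.

Adding these inequalities, we get
$$v_i(L_j^t)=v_i(L_j^1)+\sum_{h=T-t+2}^{T}v_i(Y_j^h)\ \le\sum_{h=T-t+1}^{T}v_i(Y_i^h)\ \le\ v_i(L_i^{t+1}).\qquad∎$$

We apply Proposition 1 repeatedly, each time to the agents who have not yet kept their bundles.

> **Algorithm 1: Covering an allocation by mEF allocations**
>
> Set $K\leftarrow\{i:O_i\ne\emptyset\}$. While $K\ne\emptyset$:
>
> 1. Apply Proposition 1 with $X=\emptyset$ and $p=\lceil\sqrt{|K|/8}\,\rceil$, obtaining a ladder on $S\subseteq K$.
> 2. Number $S$ by Lemma 1, with all $B_i=\emptyset$. Give $L_{i_t}^t$ to agent $i_t$, and nothing to the agents outside $S$.
> 3. Complete this partial allocation by Observation 1 and output it.
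> 4. Set $K\leftarrow K\setminus S$.

*Proof of Theorem 4.* The choice of $p$ ensures $8(p-1)^2<|K|$, so Proposition 1 applies.

In Step 2, no agent of $S$ envies one on a lower rung, by (2). Agents on higher rungs have strictly larger impact, by Lemma 1. Agents outside $S$ are not envied and have smaller impact than every agent of $S$. Hence each output is mEF, and in it every $i\in S$ receives a superset of $O_i$.

Each iteration decreases $\sqrt{|K|}$ by
$$\sqrt{|K|}-\sqrt{|K|-p}\ \ge\ \frac{p}{2\sqrt{|K|}}\ \ge\ \frac1{\sqrt{32}}.$$
So there are at most $\sqrt{32n}$ iterations. When the input is $\mathsf{OPT}$, the welfares of the outputs sum to at least $\mathsf{opt}$, and the best output is a $\sqrt{32n}$-approximation. ∎

The construction does not use additivity of the impacts. The covering, and hence the bound on the price, holds whenever each $s_i$ is strictly increasing under inclusion and $s_i(\emptyset)=0$.

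### 4.3 An $O(\sqrt n)$-approximation with a share for every agent

We next combine merit with a guarantee for each agent that does not depend on her contribution.

**Theorem 5.** *Suppose valuations are additive and impacts are positive, and let $1/n\le\varepsilon<1$. One can compute in expected polynomial time an allocation that is mEF1, is $(1-\varepsilon)$-PROP1, and is a $36\sqrt n/\varepsilon$-approximation.*

*Proof.* We first secure the shares and then build a ladder from the remaining goods.

*Shares.* Let $d=\lfloor\varepsilon n\rfloor\ge\varepsilon n/2$. Introduce $d$ fictitious agents who value each good $g$ at $\max_is_i(g)$. Run round-robin on $\mathcal G$ with the fictitious agents placed first. Let $B_i$ be the bundle of real agent $i$, and let $D$ be the set of goods taken by the fictitious agents.

By Fact 1, $\mathcal B=(B_1,\dots,B_n)$ is EF1 and $\frac n{n+d}$-PROP1. Since $\frac n{n+d}\ge1-\varepsilon$, every allocation extending $\mathcal B$ is $(1-\varepsilon)$-PROP1.

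Let $O_i=\mathsf{OPT}_i\cap D$ and $w_i=s_i(O_i)$. Under the fictitious valuation, each fictitious pick is worth at least as much as each real pick of the same round. Hence
$$W:=\sum_iw_i\ \ge\ \frac d{n+d}\,\mathsf{opt}\ \ge\ \frac\varepsilon3\,\mathsf{opt}.$$

Renumber the agents so that $w_1\ge\dots\ge w_n$, and choose $r$ maximizing $w_r\sqrt r$. Then $w_r>0$ and
$$W\le w_r\sqrt r\sum_{i=1}^n i^{-1/2}\le2w_r\sqrt{rn}.$$
With $p=\lceil\sqrt r/6\rceil$, this gives $pw_r\ge\varepsilon\,\mathsf{opt}/(36\sqrt n)$. It remains to extend $\mathcal B$ to a partial mEF1 allocation of welfare at least $pw_r$. Let $X=\{i:s_i(B_i)\ge w_r\}$.

*Case 1: $|X|\ge p$.* Then $\mathcal B$ itself has welfare at least $pw_r$, and it is EF1.

*Case 2: $|X|\le p-1$.* The set $K=[r]\setminus X$ satisfies
$$|K|>36(p-1)^2-(p-1)\ge32(p-1)^2\ge8(p+|X|-1)^2.$$
Proposition 1 gives a ladder on $S\cup X$ using only goods of $D$. Number its agents by Lemma 1, with the bundles $B_i$. Set $A_{i_t}=B_{i_t}\cup L_{i_t}^t$, and let $A_i=B_i$ for all other agents. Every agent on the ladder has impact at least $w_r$, so the welfare is at least $pw_r$.

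To check mEF1, consider agents $i\ne j$.

- If $j$ is not on the ladder, then $A_j=B_j$ and $A_i\supseteq B_i$, so $i$ is EF1 towards $j$.
- If $j$ is on the ladder and $i$ is not, then $i\notin X$, so $s_i(A_i)<w_r\le s_j(A_j)$.
- If both are on the ladder and $j$ is higher, then $s_i(A_i)<s_j(A_j)$ by Lemma 1.
- If both are on the ladder and $i$ is higher, adding (2) to the EF1 inequality for $B_i$ and $B_j$ shows that $i$ is EF1 towards $j$. ∎

## 5 Goods without Social Impact

Observation 1 can fail when impacts may be zero. Two agents can then be tied for the largest contribution, and giving one of them the leftover goods need not break the tie. This is enough to restore the linear loss.

**Theorem 6.** *For additive valuations and nonnegative impacts, the prices of mEF and mEF1 are both exactly $n$.*

*Proof.* Give all goods to an agent maximizing $s_i(\mathcal G)$. Her impact is at least $\mathsf{opt}/n>0$, so this allocation is mEF. This proves the upper bound.

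For the lower bound, take goods $g_1,\dots,g_n$ and $h_1,\dots,h_{2n^2}$. Define an additive function $u$ by $u(g_c)=1$ and $u(h_t)=1-2^{-t}$. Let $v_i$ agree with $u$ on all goods except that $v_i(g_i)=0$. Let $s_i(g_i)=1$, and let all other impacts be $0$. Then $\mathsf{opt}=n$.

Suppose an mEF1 allocation has $g_i\in A_i$ and $g_j\in A_j$ for some $i\ne j$. No agent has impact above $1$, so $i$ is EF1 towards every other agent $\ell$. Thus
$$u(A_i)-1=v_i(A_i)\ge v_i(A_\ell)-1=u(A_\ell)-1.$$
The same holds for $j$, so $u(A_i)=u(A_j)=\max_\ell u(A_\ell)$.

The sums $\sum_{h_t\in A_i}2^{-t}$ and $\sum_{h_t\in A_j}2^{-t}$ therefore differ by an integer. Both lie in $[0,1)$, so they are equal. They range over disjoint sets of indices, so both sets are empty. It follows that $u(A_i)\le n$, and hence $u(\mathcal G)\le n^2$. This contradicts $u(\mathcal G)\ge n+n^2$.

So every mEF1 allocation has welfare at most $1$. ∎

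Now fix any order of the agents, say by index. Agent $j$ *outranks* $i$ if $(s_j(A_j),j)$ is lexicographically larger than $(s_i(A_i),i)$. An allocation is *mEF with tie-breaking* if each agent envies only agents who outrank her.

**Theorem 7.** *For additive valuations and nonnegative impacts, the price of mEF with tie-breaking lies between $\sqrt{n/2}$ and $\sqrt{32n}$.*

*Proof.* The violation found in the proof of Theorem 1 involves a strict inequality between impacts, so the lower bound carries over.

For the upper bound, note that Proposition 1 does not involve impacts. Run Algorithm 1 on $\mathsf{OPT}$ with three changes.

First, start from $K=\{i:s_i(O_i)>0\}$. These agents account for all of $\mathsf{opt}$, and every agent on a ladder outranks those with empty bundles.

Second, choose $i_t$ to minimize the pair $(s_i(L_i^t),i)$ among the agents not yet numbered. Then, lexicographically,
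$$\big(s_{i_t}(L_{i_t}^t),\,i_t\big)<\big(s_{i_{t+1}}(L_{i_{t+1}}^t),\,i_{t+1}\big)\le\big(s_{i_{t+1}}(L_{i_{t+1}}^{t+1}),\,i_{t+1}\big).$$
So agents on higher rungs outrank those on lower rungs.

Third, give the unallocated goods to the agent who outranks all others. The ranking does not change, and any new envy is directed at her. The rest of the proof of Theorem 4 applies unchanged. ∎

## 6 Discussion

With positive impacts or a tie-breaking order, allowing envy only towards larger contributors costs a factor $\Theta(\sqrt n)$. Merit thus lies between the two regimes of [9], where unaware agents cost at least a linear factor and agents who reason about hypothetical contributions cost nothing, up to one good.

Several questions remain. For mEF1 under general additive valuations and positive impacts, our bounds differ by a factor of order $\sqrt{\log n}$, and we do not know which is tight. We also do not know whether ladders of height $\Omega(\sqrt n)$ exist for submodular valuations. Finally, one could excuse envy only when both conditions of [9] hold, that is, when $s_j(A_j)>\max\{s_i(A_i),s_i(A_j)\}$. It would be interesting to know whether this stricter notion, taken up to one good, still has price $O(\sqrt n)$ for positive impacts.
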